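# The maximal order of an inexact Newton method with small corrections computed from the iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inexact Newton method studied by Argyros and Uko, each Newton step is followed by a quadratically small correction, which may depend on all earlier iterates. We determine how much such a correction can gain when it is a deterministic function of the iterates alone. For real analytic equations in $\mathbb R^d$ with a simple zero, the maximal R-order is the root $p_d>2$ of
$$p=2+\sum_{k\ge2}p^{\,d+1-\binom{d+k}{k}},$$
provided that the constant bounding the corrections is at least the normalized Lipschitz constant of the derivative, both taken in the max-norm. Otherwise it is 2. An explicit rule attains $p_d$, and for every rule we construct an equation on which $p_d$ is not exceeded. For Chandrasekhar-type equations in $C[0,1]$ with a general continuous kernel the maximal order is 2, even if a fixed number of kernel applications is allowed at each step.

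**AMS (MOS) Subject Classification Codes:** 65H10, 65J15, 65B99, 65Y20

**Key Words:** Inexact Newton method, maximal order, iteration with memory, lower bound, Chandrasekhar-type equation.

## 1. Introduction

Let $F$ be a differentiable operator on an open subset $D$ of a Banach space, and let $x^*$ be a solution of
$$F(x)=0 \tag{1.1}$$
at which $F'$ is invertible. Write $J_n=F'(x_n)^{-1}$. The inexact Newton method (INM) of [2, 3, 4] is
$$y_n=x_n-J_nF(x_n),\qquad x_{n+1}=y_n-z_n, \tag{1.2}$$
where $z_n$ may depend on $x_n$, $y_n$ and the earlier iterates. Argyros and Uko [4] analyse it under the condition
$$\|z_n\|\le \tfrac b2\|J_n\|\,\|y_n-x_n\|^2, \tag{1.3}$$
using recurrence relations of order two. A second linear solve can of course raise the order. We ask how far it can be raised by corrections that use nothing but the iterates.

The iterates are unchanged if $F$ is normalized so that $F'(x^*)=I$, and then $\|J_n\|\to1$ along a convergent sequence. Accordingly, a ***$b$-rule*** is any sequence of maps $z_n=Z_n(x_0,y_0,\dots,x_n,y_n)$ such that
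$$\|z_n\|\le\tfrac b2\|y_n-x_n\|^2. \tag{1.4}$$
The maps need not be continuous or computable. For analytic equations in $\mathbb R^d$ with normalized Lipschitz constant $L$, we prove that the maximal R-order of a $b$-rule is 2 if $b<L$. If $b\ge L$, it is the root $p_d>2$ of
$$p=2+\sum_{k\ge2}p^{-M_k},\qquad M_k=\binom{d+k}{k}-d-1. \tag{1.5}$$

The closest earlier results concern other information or another notion of order. For one equation, interpolation with memory is classical [15]. Brent, Winograd and Wolfe [6] showed that the values of $F$ and $F'$ at all iterates permit order at most 3. For systems, Woźniakowski [16] showed that earlier points in unrestricted position do not raise the order of a stationary method. We measure the R-order of whole sequences [13], and obtain a gain with no assumption on the position of the points. Anderson mixing [1] of Newton iterates uses the same data as we do, but in its scalar form it is the secant method for $F/F'$ (see [14]). Recent lower bounds treat scalar methods without memory [7] and contractions in high dimension [10]. We know of no earlier determination of the maximal order for the data considered here.

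Several ideas are borrowed. Our rule combines the mixing of [1] with optimal recovery in a Hilbert space [9]. Estimating a product of successive distances by a volume is familiar from greedy algorithms [8]. The lower bounds are resisting oracle arguments in the sense of [12], and Lemma 5 is a simple case of Poincaré's linearization theorem [5].

Section 2 treats equations in $\mathbb R^d$. Section 3 gives numerical values and a lower bound for the class of Chandrasekhar-type equations considered in [4].

## 2. Convergence order analysis of INM

We give $\mathbb R^d$ and $\mathbb C^d$ the max-norm, and $U(x,r)$ denotes an open ball. Let $\mathcal F_d(L)$ consist of the real analytic maps $F:D\subset\mathbb R^d\to\mathbb R^d$ with a zero $x^*$ such that $F'(x^*)$ is invertible and
$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|\quad\text{for $x,y$ near }x^*.$$
A *run* is a well defined sequence (1.2). By (1.4), every starting point close enough to $x^*$ gives a run converging to $x^*$.

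Put $\phi(t)=(t^\alpha/\sqrt{\alpha!})_{|\alpha|\ge2}$ for $t\in\mathbb R^d$. This sequence is square summable, and $\langle\phi(t),\phi(t')\rangle=e^{t\cdot t'}-1-t\cdot t'$. The *mixing rule* chooses weights $\gamma_0,\dots,\gamma_n$ that minimize
$$\Big\|\sum_{i=0}^n\gamma_i\,\phi(x_i-y_n)\Big\|_2\quad\text{subject to}\quad\sum_{i=0}^n\gamma_i=1. \tag{2.1}$$
It then takes $z_n=y_n-\sum\gamma_iy_i$, shortened radially if necessary to satisfy (1.4).

**Theorem 1.** *Let $d\ge1$, $L>0$, $b\ge0$ and $p=p_d$.*

*(a) Suppose that $b\ge L$ and $F\in\mathcal F_d(L)$. Every run of the mixing rule that converges to $x^*$ satisfies $\|x_n-x^*\|\le C\theta^{p^n}$ for some $C$ and some $\theta\in(0,1)$.*

*(b) For every $b$-rule there are $F\in\mathcal F_d(L)$, $\theta>0$ and a run converging to $x^*$ such that $\|x_n-x^*\|\ge\theta^{p^n}$ for all $n$.*

*(c) If $b<L$, there is $F\in\mathcal F_d(L)$ with the following property. Every run that obeys (1.4) and starts at a point $x_0\ne x^*$ close enough to $x^*$ satisfies $\|x_n-x^*\|\ge\theta^{2^n}$ for some $\theta>0$.*

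We first fix some notation. The letter $C$ denotes positive constants independent of $n$. For a polynomial $f$, let $|f|$ be the sum of the norms of its coefficients. Let $\mathcal P_k$ be the set of polynomials with no term of degree less than $k$.

The letters $\ell,\ell_i$ denote coordinate functions. Given points $w_0,\dots,w_n$ and an index $i$, suitable coordinates give a polynomial $f(t)=\ell(t)^k\prod_{l\ne i}\ell_l(t-w_l)$ in $\mathcal P_k$, of degree $n+k$, with
$$f(w_l)=0\ (l\neq i),\qquad |f(w_i)|=\|w_i\|^k\prod_{l\ne i}\|w_i-w_l\|,\qquad |f|\le\prod_{l\ne i}(1+\|w_l\|). \tag{2.2}$$

List the multi-indices of degree at least 2 as $\alpha_0,\alpha_1,\dots$, in order of nondecreasing degree $k_j=|\alpha_j|$. Then $2\le k_j\le j+2$, and exactly $M_k$ of the degrees are at most $k$. The equation
$$\sum_{j\ge0}(k_j-1)p^{-j-1}=1 \tag{2.3}$$
has a unique root $p>1$, and this root exceeds 2. Multiplication by $p-1$ and summation by parts turn (2.3) into (1.5).

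**Lemma 2.** *Let $a_n\ge0$ and $R_n=a_{n+1}-\sum_{j=0}^n(k_j-1)a_{n-j}$.*

*(i) If $R_n\le C2^n$, then $a_n=O(p^n)$.*

*(ii) If $R_n\ge-C(n+1)^3$ and $\liminf2^{-n}a_n>0$, then $\liminf p^{-n}a_n>0$.*

*Proof.* (i) By (2.3), the numbers $A_n=\max_{i\le n}p^{-i}a_i$ satisfy $A_{n+1}\le A_n+C(2/p)^n$.

(ii) Put $a_n'=a_n-(3/2)^n$. We have $k_j-1\ge1$ and $(3/2)^n+(3/2)^{n-1}-(3/2)^{n+1}=\frac14(3/2)^{n-1}$. Hence there is $n_0$ such that $a_n'>0$ for $n\ge n_0$ and
$$a'_{n+1}\ge\sum_{j=0}^{n-n_0}(k_j-1)a'_{n-j}\qquad(n>n_0).$$
The numbers $A'_n=\min_{n_0\le i\le n}p^{-i}a_i'$ therefore satisfy $A'_{n+1}\ge A'_n\sum_{j\le n-n_0}(k_j-1)p^{-j-1}$. These factors are positive and tend to 1 geometrically, so their product is positive. □

*Proof of Theorem 1(a).* Assume $x^*=0$ and $F'(0)=I$. If some $x_n$ vanishes, the run is stationary from then on, so suppose that none does. We have $\|y_n\|,\|x_{n+1}\|=O(\|x_n\|^2)$, so only finitely many points are repeated. A repeated point only splits one weight in (2.1). We may therefore delete the repetitions and renumber, and the rule remains valid for large $n$.

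Choose a decreasing sequence $r_n\in(0,1)$ with $r_n=\|x_n\|$ for large $n$, and put $\pi_n=r_0\cdots r_{n-1}$. Then $r_{n+1}\le Cr_n^2$. Consequently
$$r_n\le C^n\pi_n,\qquad\liminf2^{-n}\log(1/r_n)>0,\qquad\|x_i-x_l\|\ge C^{-1}r_{\min(i,l)}\quad(i\neq l).$$
Write $A\lesssim B$ if $A\le e^{Cn^2}B$ for all large $n$, uniformly in $i\le n$.

*Step 1: the centre $y_n$ may be replaced by the solution.* For any $\gamma\in\mathbb R^{n+1}$ put
$$E(\gamma)=\Big\|\sum\gamma_i\phi(x_i)\Big\|_2,\qquad\tilde E(\gamma)=\Big\|\sum\gamma_i\phi(x_i-y_n)\Big\|_2.$$
If $f\in\mathcal P_2$ has degree at most $n+2$, then
$$\Big|\sum\gamma_if(x_i)\Big|\le\sqrt{(n+2)!}\,|f|\,E(\gamma), \tag{2.4}$$
and the same holds for the points $x_i-y_n$ with $\tilde E$. For large $n$ both $\|x_i\|$ and $\|x_i-y_n\|$ are comparable with $r_i$. So (2.2) with $k=2$ gives $|\gamma_i|r_i^{n-i+2}\pi_i\lesssim\min(E,\tilde E)$. Since $r_i\lesssim\pi_i$ and $r_n\lesssim\pi_n\le r_i^{n-i}\pi_i$, we get
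$$|\gamma_i|\,r_i^{n+3}+|\gamma_i|\,r_i^2r_n\lesssim\min(E(\gamma),\tilde E(\gamma)). \tag{2.5}$$
Because $\phi'(0)=0$, we have $\|\phi(x_i)-\phi(x_i-y_n)\|_2\le Cr_ir_n^2\le Cr_i^2r_n$. Thus (2.5) yields $E\lesssim\tilde E\lesssim E$.

*Step 2: one iteration.* Let $u_n>0$ be the distance from $\phi(x_n)$ to the span of $\phi(x_0),\dots,\phi(x_{n-1})$. Write $u_n=E(\gamma')$ with $\gamma'_n=1$. By (2.5), $r_n^3\lesssim u_n$.

The orthogonal projection of $\phi(x_n)$ on that span has norm at most $Cr_n^2$. So (2.5), with $n-1$ in place of $n$, gives $|\gamma_i'|\lesssim r_n^2/r_{n-1}^3\lesssim r_{n-1}$ for $i<n$. Hence $\sum\gamma_i'\to1$. Comparing the minimizer $\gamma$ of (2.1) with $\gamma'/\sum\gamma_i'$ and using Step 1, we obtain $E(\gamma)\lesssim u_n$.

The Newton map $x\mapsto x-F'(x)^{-1}F(x)$ is analytic near 0, and it vanishes there together with its derivative. Its Taylor polynomial $T$ of degree $n+2$ therefore has components in $\mathcal P_2$, and
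$$|T|\le C^n,\qquad\|y_i-T(x_i)\|\le C^nr_i^{n+3}.$$
For large $i$ the second bound is Cauchy's estimate. For the finitely many other $i$ it follows from the first. By (2.4) and (2.5), the point $\hat x=\sum\gamma_iy_i$ satisfies $\|\hat x\|\lesssim u_n$.

Since $b\ge L$,
$$\|y_n\|\le\frac{Lr_n^2}{2(1-Lr_n)}\le\frac b2\|y_n-x_n\|^2+Cr_n^3.$$
Shortening $y_n-\hat x$ thus changes it by at most $\|\hat x\|+Cr_n^3$. Therefore $r_{n+1}\lesssim u_n$.

*Step 3: all iterations together.* By the Cauchy–Binet formula, $(u_0\cdots u_n)^2$ is the sum of the squared maximal minors of the matrix with rows $\phi(x_0),\dots,\phi(x_n)$. Let $\beta_0,\dots,\beta_n$ be the columns of a minor, in order of degree, so that $|\beta_j|\ge k_j$. By the rearrangement inequality, the modulus of this minor is at most
$$(n+1)!\prod_{j=0}^n r_{n-j}^{k_j}\,C^{|\beta_j|}/\sqrt{\beta_j!}.$$
Since $\sum_\beta C^{2|\beta|}/\beta!<\infty$, it follows that $u_0\cdots u_n\lesssim\prod r_{n-j}^{k_j}$. With Step 2 this gives
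$$r_1\cdots r_{n+1}\le e^{C(n+1)^3}\prod_{j=0}^nr_{n-j}^{k_j}.$$
Lemma 2(ii), applied to $a_n=\log(1/r_n)$, completes the proof. □

For part (b) we must keep this volume nearly as large as Step 3 allows, whatever points the rule selects. Call $w_0,w_1,\dots\in\mathbb R^d$ a *chain* if the norms $s_i=\|w_i\|$ satisfy $0<s_0\le1/16$ and $0<s_{i+1}\le s_i^2/16$. From now on $\pi_n=s_0\cdots s_{n-1}$. For a chain,
$$s_n\le16^{-n-1}\pi_n,\qquad\prod(1+s_i)<2,\qquad\|w_i-w_l\|\ge\tfrac12s_{\min(i,l)}\quad(i\ne l).$$
Let $V_{n,m}$ be the largest modulus of an $n\times n$ minor of $(w_i^{\alpha_j})_{0\le i<n,\ j\ge m}$. Put $V_{0,m}=1$ and $\omega_n=V_{n+1,0}/V_{n,0}$.

We shall use the following consequence of multilinearity. If one column of such a minor is replaced by the values of a polynomial $f$ whose exponents are among $\alpha_m,\alpha_{m+1},\dots$, then the new determinant has modulus at most $|f|V_{n,m}$.

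**Lemma 3.** *For a chain $w_0,\dots,w_n$ we have*
$$V_{n+1,m}\ge s_n^{m+4}V_{n,m},\qquad s_n^3\le\omega_n\le(n+1)s_n^2.$$
*There is $h_n\in\mathcal P_2$ with $h_n(w_i)=1$ for $i\le n$ and $|h_n|\le(n+1)^2/\omega_n$.*

*Proof.* Take a minor attaining $V_{n,m}$. Border it with the row of $w_n$ and the column of values of the polynomial (2.2) for $i=n$. Here we use $k=k_m+1$, or $k=2$ if $m=0$. This gives
$$2V_{n+1,m}\ge2^{-n}s_n^k\pi_nV_{n,m}\ge2s_n^{k+1}V_{n,m},$$
which proves both lower bounds. Expansion along the last row proves the upper bound.

In a minor attaining $V_{n+1,0}$, replace the last row by the corresponding monomials and divide by the minor. The resulting polynomial is 1 at $w_n$ and 0 at the other points, and has norm at most $(n+1)/\omega_n$.

For $i<n$, the polynomial (2.2) with $k=2$ has $|f|\le2$ and $|f(w_i)|\ge2^{-n}s_i^2\pi_n\ge2s_n^2$. So $f/f(w_i)$ has norm at most $s_n^{-2}\le(n+1)/\omega_n$. Let $h_n$ be the sum of these $n+1$ polynomials. □

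**Lemma 4.** *Let $w_0,\dots,w_{n-1}$ be a chain, $n\ge1$. Suppose that $\|v\|\le s_{n-1}^2/32$ and $0<\rho\le s_{n-1}^2/32$. The chain can be extended by a point $w_n$ with $\|w_n-v\|\le\rho$ such that*
$$s_n\ge e^{-Cn^2}\rho,\qquad V_{n+1,m}\ge e^{-Cn^2}\rho^{k_m}V_{n,m+1}\quad(0\le m\le n), \tag{2.6}$$
*where $C$ depends only on $d$.*

*Proof.* Fix $m\le n$, and let $\mathcal B$ be the set of columns of a minor attaining $V_{n,m+1}$. We claim that every $\beta\in\mathcal B$ has degree at most $k_{m+1}+n\le2n+3$. Otherwise write $t^\beta=t^{\beta'}\ell_0(t)\cdots\ell_{n-1}(t)$ with $|\beta'|>k_{m+1}$. At the $n$ points, $t^\beta$ agrees with
$$t^\beta-t^{\beta'}\prod_{i<n}\ell_i(t-w_i).$$
This polynomial lies in $\mathcal P_{k_{m+1}+1}$ and has norm at most $\prod(1+s_i)-1<1$, which contradicts maximality.

Border the minor with the column $\alpha_m$ and a row of monomials in $t$, and divide by the minor. Up to sign, the result is a polynomial
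$$P_m(t)=t^{\alpha_m}+\sum_{\beta\in\mathcal B}\kappa_\beta t^\beta,\qquad\text{and}\qquad V_{n+1,m}\ge|P_m(w_n)|\,V_{n,m+1}.$$
Now choose coordinates with $|\ell_i(w_i)|=s_i$. At the $n$ points, $t^{\alpha_m}$ agrees with
$$t^{\alpha_m}\Big(1-\prod_{i<n}\big(1-\ell_i(t)/\ell_i(w_i)\big)\Big).$$
This polynomial lies in $\mathcal P_{k_m+1}$ and has norm at most $2/\pi_n$. Hence $|\kappa_\beta|\le2/\pi_n$.

The coefficient of $\xi^{\alpha_m}$ in $Q_m(\xi)=P_m(v+\rho\xi)$ is $\rho^{k_m}(1+\vartheta)$. Since $\|v\|\le16^{-n-1}\pi_n$,
$$|\vartheta|\le n\,\frac2{\pi_n}\,2^{2n+3}\|v\|\le n4^{-n}\le\frac14.$$
Thus $|Q_m|\ge\rho^{k_m}/2$. Let $Q_{n+1}(\xi)$ be the first coordinate of $v+\rho\xi$, so that $|Q_{n+1}|\ge\rho$.

The product $Q=\prod Q_m$ has degree $\Delta=O(n^2)$. Mahler's inequality [11] for polynomials in $d$ variables states that $\prod|Q_m|\le2^{d\Delta}|Q|$. Expansion in products of Chebyshev polynomials gives $|Q|\le e^{C\Delta}\max_{[-1,1]^d}|Q(\xi)|$. Take $\xi$ where this maximum is attained. Since $|Q_m(\xi)|\le|Q_m|$ for each $m$, we get $|Q_m(\xi)|\ge e^{-Cn^2}|Q_m|$ for all $m$ simultaneously. Put $w_n=v+\rho\xi$. □

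**Lemma 5.** *Let $0<\varepsilon\le10^{-3}$. Suppose that $G$ is holomorphic for $\|t\|<0.9$, is real at real points, and satisfies $\|G(t)\|\le2\varepsilon\|t\|^2$. Then on $U(0,1/4)$ the map $G$ is the Newton map of a real analytic map $H$ with*
$$H(0)=0,\qquad H'(0)=I,\qquad\|H'-I\|\le4\varepsilon,\qquad\|H''\|\le64\varepsilon.$$

*Proof.* Let $\varphi_\tau(t)$ be the flow of $\dot\varphi=-\varphi+G(\varphi)$, for complex $t$ with $\|t\|<1/2$. The function $\psi_\tau=e^\tau\varphi_\tau$ satisfies $\|\dot\psi\|\le2\varepsilon e^{-\tau}\|\psi\|^2$. It therefore exists for all $\tau\ge0$, stays within $4\varepsilon\|t\|^2$ of $t$, and converges uniformly to a holomorphic map $H$. Cauchy's estimates give the stated bounds. Differentiating $H(\varphi_\tau(t))=e^{-\tau}H(t)$ at $\tau=0$ gives $t-H'(t)^{-1}H(t)=G(t)$. □

*Proof of Theorem 1(b).* The substitution $x=\mu\tilde x$ multiplies both $b$ and $L$ by $\mu$. We may thus assume $b\le1/250$. Fix $\varepsilon\le\min(10^{-3},L/64)$ and any $x_0$ with $0<\|x_0\|\le1/16$. Let $\Omega$ be the closed unit polydisc.

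*Step 1: construction.* We construct real polynomial maps $\Phi_n$ and $g_n$, the latter with components in $\mathcal P_2$, such that
$$|\Phi_n-\mathrm{id}|\le\varepsilon,\qquad\sup_\Omega\|\Phi_n'-I\|\le\varepsilon,\qquad|g_n|\le\varepsilon. \tag{2.7}$$
Such a $\Phi_n$ changes distances in $\Omega$ by a factor between $1-\varepsilon$ and $1+\varepsilon$. By the contraction principle it has a unique zero $x_n^*$ in $\Omega$, which is real and has norm at most $\varepsilon$. We also require that
$$\Phi_n(x_i)=w_i,\qquad y_i=x_n^*+g_n(w_i)\qquad(i\le n), \tag{2.8}$$
where the $w_i$ form a chain. The purpose of $\Phi_n$ is to let the solution move while the points $w_i$ stay fixed.

Start with $\Phi_0=\mathrm{id}$, $g_0=0$, $w_0=x_0$ and $y_0=0$. After stage $n-1$ the rule determines $x_n$. We have $\|y_{n-1}-x^*_{n-1}\|\le\varepsilon s_{n-1}^2$ and $\|y_{n-1}-x_{n-1}\|\le2s_{n-1}$. So (1.4) gives
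$$\|x_n-x^*_{n-1}\|\le(\varepsilon+2b)s_{n-1}^2\le s_{n-1}^2/100.$$
Obtain $w_n$ from Lemma 4 with
$$v=\Phi_{n-1}(x_n),\qquad\rho=\rho_n:=\varepsilon\,100^{-n}\omega_{n-1}\le\varepsilon n\,100^{-n}s_{n-1}^2.$$
For $i<n$ we have $\|x_n-x_i\|\ge\|v-w_i\|/(1+\varepsilon)\ge s_i/2$. With suitable coordinates, the polynomial
$$q_n(x)=\prod_{i<n}\frac{\ell_i(x-x_i)}{\ell_i(x_n-x_i)}$$
therefore satisfies $|q_n|\le4^n/\pi_n$ and $|q_n(x^*_{n-1})|\le2^n$. Define
$$\Phi_n=\Phi_{n-1}+(w_n-v)q_n,\qquad g_n=g_{n-1}-(x_n^*-x_{n-1}^*)h_{n-1},\qquad y_n=x_n^*+g_n(w_n).$$
Since $s_{n-1}^2\le\pi_n$, the increment of $\Phi$ has norm at most $\varepsilon n25^{-n}$, and its derivative on $\Omega$ is at most $\varepsilon n^225^{-n}$. Hence $x_n^*$ exists, and
$$\|x_n^*-x_{n-1}^*\|\le2\|\Phi_n(x^*_{n-1})\|\le2^{n+1}\rho_n.$$
Lemma 3 now gives $|g_n-g_{n-1}|\le2\varepsilon n^250^{-n}$. Summing these bounds proves (2.7). The interpolation properties of $q_n$ and $h_{n-1}$ prove (2.8).

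*Step 2: the equation.* Let $\Phi$, $g$ and $x^*$ be the limits of $\Phi_n$, $g_n$ and $x_n^*$. The map $G(t)=g(\Phi(x^*+t))$ satisfies the hypotheses of Lemma 5. Put $F(x)=H(x-x^*)$ on $D=U(x^*,1/4)$, so that $F\in\mathcal F_d(L)$.

By (2.8), $y_n=x^*+G(x_n-x^*)$ and $s_n/2\le\|x_n-x^*\|\le2s_n$. Thus $(x_n)$ is a run of the given rule for $F$, and it converges to $x^*$.

*Step 3: the errors.* Lemmas 3 and 4 give $s_{n+1}\ge e^{-C(n+1)^2}s_n^3$, so that $\log(1/s_n)=O(3^n)$. Let $\nu=\lceil n/2\rceil$. For $j=0,\dots,\nu-1$, apply (2.6) at stage $n-j$ with $m=j$. This yields
$$\omega_0\cdots\omega_n=V_{n+1,0}\ge e^{-Cn^3}\,V_{n+1-\nu,\nu}\prod_{j<\nu}\rho_{n-j}^{k_j}.$$
By Lemma 3, $V_{n+1-\nu,\nu}\ge\pi_{n+1-\nu}^{\nu+4}\ge e^{-Cn3^{n/2}}\ge e^{-C2^n}$. Put $a_0=0$ and $a_n=\log(1/\rho_n)$ for $n\ge1$. The definition of $\rho_n$ then gives
$$a_1+\dots+a_{n+1}\le\sum_{j=0}^nk_ja_{n-j}+C2^n.$$
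Lemma 2(i) shows that $a_n=O(p^n)$. The first inequality of (2.6) now gives $s_n\ge e^{-Cp^n}$. □

*Proof of Theorem 1(c).* Let $F$ apply the function $t\mapsto t+Lt^2/2$ to each coordinate, and let $x^*=0$. Then $\|y_n\|=\frac L2\|x_n\|^2+O(\|x_n\|^3)$, while $\|z_n\|\le\frac b2\|x_n\|^2+O(\|x_n\|^3)$. Near 0 we therefore have $\frac{L-b}4\|x_n\|^2\le\|x_{n+1}\|\le\frac12\|x_n\|$. □

**Remark 6.** In part (b), $F'$ is close to $I$ on a ball whose radius depends only on $b$, and $\|F(x_0)\|$ can be made arbitrarily small. The example can thus be made to satisfy the hypotheses of [4, Theorem 1]. Since $1/2\le\|J_n\|\le2$ there, conditions (1.3) and (1.4) agree up to a factor 2 in $b$.

**Remark 7.** Part (b) does not cover random rules, rules that violate (1.4), or rules that also read $F(x_i)$ or $F'(x_i)$. Part (a) assumes exact arithmetic and does not count the cost of solving (2.1).

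## 3. Special cases and applications

**Example 8.** For $d=1$, equation (1.5) reads $p=2+1/(p-1)$, and the gain comes from ordinary interpolation with memory. For $d=2$ it reads $p=2+p^{-3}+p^{-7}+p^{-12}+\cdots$. The first values are
$$p_1=\tfrac{3+\sqrt5}2,\qquad p_2\approx2.11167,\qquad p_3\approx2.01495,\qquad p_4\approx2.00097.$$
Since $M_2=d(d+1)/2$, we have $p_d-2\sim2^{-d(d+1)/2}$ as $d\to\infty$.

We now turn to the Chandrasekhar-type equations of [4]. Let $X=C[0,1]$, $D=U(1,1)$, $x_0=1$, $\lambda=1/4$ and
$$F_K(x)=1-x+\lambda\,x\,Kx,\qquad(Kx)(s)=\int_0^1K(s,t)x(t)\,dt.$$
Call a kernel *admissible* if it is continuous, $K(s,t)+K(t,s)=1$ and $0.4\le K\le0.6$. For such a kernel, $x\mapsto1+\lambda xKx$ is a contraction of $\bar D$ with constant $0.6$. So $F_K$ has a unique zero $x_K^*$ in $\bar D$, and
$$1\le x_K^*\le1.6,\qquad\|F_K'(x)^{-1}\|\le2.5,\qquad\|x-x_K^*\|\le2.5\|F_K(x)\|\quad(x\in\bar D). \tag{3.1}$$
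Newton's method converges quadratically, with $\|x_{n+1}-x_K^*\|\le\frac38\|x_n-x_K^*\|^2$. Here no rule has a higher order, even with extra information and without (1.4).

**Theorem 9.** *Fix $m\ge0$. Consider a deterministic procedure which, at step $n$, receives $y_n$, applies $K$ to $m$ successively chosen functions, and then selects $z_n$ with $y_n-z_n\in D$. Each choice may depend on everything received so far. Then there are an admissible kernel $K$ and $\theta>0$ such that $\|x_n-x_K^*\|\ge\theta^{2^n}$ for all $n$.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the $L^2$ inner product. A *state* consists of an admissible kernel $K$, a finite-dimensional subspace $S\subset X$, and a function $v\perp S$ with $\|v\|\le1$ and $\sigma:=\langle v,x_K^*\rangle>0$.

Suppose that $\epsilon>0$ and $\sup|K-\frac12|+3\epsilon\le\frac1{10}$. We claim that each of the following operations is possible, with a new kernel $\tilde K$ such that
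$$\tilde K=K\text{ on }S,\qquad\sup|\tilde K-K|\le3\epsilon,\qquad\|x^*_{\tilde K}-x_K^*\|\le2\epsilon\sigma. \tag{3.2}$$

**(A)** Adjoin a given $w\in X$ to $S$, and reach a state with $\tilde\sigma=\epsilon\sigma/100$.

**(B)** Given $x\in S\cap D$, adjoin to $S$ the Newton iterate of $x$ for $\tilde K$, and reach a state with $\tilde\sigma=\epsilon^2\sigma^2/800$.

Let $S'$ be spanned by $S$, $x_K^*$ and one more function. This function is $w$ in case (A), and the Newton iterate $y$ of $x$ for $K$ in case (B). For a large integer $M$ and $k=1,2$, let $\chi_k$ be $\cos2\pi kMs$ minus its orthogonal projection on $S'$. By the Riemann–Lebesgue lemma, these projections tend to 0 uniformly as $M\to\infty$. Put
$$\tilde K(s,t)=K(s,t)+\epsilon\big(\chi_1(s)v(t)-v(s)\chi_1(t)\big).$$
Then $F_{\tilde K}(x_K^*)=\lambda\epsilon\sigma x_K^*\chi_1$. For large $M$, the kernel $\tilde K$ is therefore admissible, and (3.2) follows from (3.1).

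Write $\tilde x=x^*_{\tilde K}$. Its equation takes the form
$$1/\tilde x=\big(1-\lambda K\tilde x+\lambda\epsilon\langle\chi_1,\tilde x\rangle v\big)-\lambda\epsilon\langle v,\tilde x\rangle\chi_1.$$
The operator $K$ is compact. Along a subsequence of $M$ we thus have, uniformly in $s$,
$$\tilde x(s)=\frac1{a(s)-\tau\cos2\pi Ms}+o(1),$$
where $a\in X$, $0.7\le a\le1.1$ and $\epsilon\sigma/8\le\tau\le0.02$. Expand this in powers of $\tau$. The mean of $\cos^j\vartheta\,\cos k\vartheta$ is nonnegative, and it equals $2^{-k}$ when $j=k$. The Riemann–Lebesgue lemma gives
$$\lim\langle\chi_k,\tilde x\rangle\ge\tau^k/6\qquad(k=1,2). \tag{3.3}$$
For (A), take $\tilde v=\chi_1/2$ with $M$ large, and scale it down to obtain the stated $\tilde\sigma$.

For (B), use $\tilde Kx=Kx$ and $\chi_1\perp y$. The new Newton iterate is
$$\tilde y=y+\lambda\epsilon\langle v,y\rangle h,\qquad h=-F'_{\tilde K}(x)^{-1}(x\chi_1).$$
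Here $\|h\|\le7.5$ for large $M$, and
$$(1-\lambda Kx)h=x\big[(1+\lambda\epsilon\langle v,h\rangle)\chi_1+\lambda Kh-\lambda\epsilon\langle\chi_1,h\rangle v\big].$$
Along a further subsequence, $h=f_0+f_1\cos2\pi Ms+o(1)$ with fixed $f_0,f_1\in X$ and $f_1>0$. Hence $\langle\chi_2,h\rangle\to0$, while $\langle\chi_1,h\rangle\to\frac12\int f_1>0$. The function
$$\tilde v=\frac12\Big(\chi_2-\frac{\langle\chi_2,h\rangle}{\langle\chi_1,h\rangle}\chi_1\Big)$$
is orthogonal to $S'$ and $h$, and so to $\tilde y$. It differs from $\chi_2/2$ by $o(1)$. Now (3.3) proves (B), again after scaling.

Start from $K=1/2$, $S=\{0\}$ and a constant $v$ with $\sigma=1$. At step $n$ of the procedure, apply (A) to $x_n$, then (B) to $x_n$, and then (A) to each of the $m$ chosen functions. Answer each request with the kernel just obtained. In the $j$-th operation overall, $j\ge1$, use $\epsilon=2^{-j}/30$.

The kernels converge uniformly to an admissible kernel $K$. It reproduces every answer, because each later kernel agrees with the current one on $S$, and the Newton equation
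$$y_n=1+\lambda(x_nKy_n+y_nKx_n-x_nKx_n)$$
involves only $Kx_n$ and $Ky_n$.

Let $\sigma_n$ be the value of $\sigma$ just after $x_n$ is adjoined. Then $\sigma_{n+1}\ge e^{-C(n+1)}\sigma_n^2$, so $\sigma_n\ge e^{-C2^n}$. At that moment $v\perp x_n$, so the current solution is at distance at least $\sigma_n$ from $x_n$. By (3.2), all later operations together move it by at most $\sigma_n/15$. Hence $\|x_n-x_K^*\|\ge\sigma_n/2$. □

**Remark 10.** The correction $z_n=\frac1{100}F''(x_n)(y_n-x_n)^2$ used in [4] needs one application of $K$. It is therefore of the kind covered by Theorem 9, as long as the iterates stay in $D$. Chebyshev's correction $\frac12J_nF''(x_n)(y_n-x_n)^2$ has order three. Thus the extra linear solve in Chebyshev's method cannot be replaced by memory together with any fixed number of evaluations of $F$. This is a statement about the class of admissible kernels, and not about the single kernel $s/(s+t)$.

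## Conclusion

For analytic equations in $\mathbb R^d$, deterministic corrections that use only the iterates and obey (1.4) raise the maximal R-order of INM from 2 to exactly $p_d$ when $b\ge L$. They give no gain in the worst case when $b<L$. For Chandrasekhar-type equations with a general admissible kernel, order two is already the best possible, even with a fixed number of kernel applications per step.

## References

[1] D.G. Anderson, *Iterative procedures for nonlinear integral equations*, J. ACM, **12** (1965), 547–560.

[2] I.K. Argyros, *A unified approach for constructing fast two-step Newton-like methods*, Monatsh. Math., **119** (1995), 1–22.

[3] I.K. Argyros, S. Hilout, *Inexact Newton methods and recurrent functions*, Appl. Math., **37** (2010), 113–126.

[4] I.K. Argyros, L.U. Uko, *A semilocal convergence analysis of an inexact Newton method using recurrent relations*, Punjab Univ. J. Math., **45** (2013), 25–32.

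[5] V.I. Arnold, *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed., Springer, New York, 1988.

[6] R. Brent, S. Winograd, P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., **20** (1973), 327–341.

[7] M.J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660 (2026).

[8] R. DeVore, G. Petrova, P. Wojtaszczyk, *Greedy algorithms for reduced bases in Banach spaces*, Constr. Approx., **37** (2013), 455–466.

[9] M. Golomb, H.F. Weinberger, *Optimal approximation and error bounds*, in: On Numerical Approximation, Univ. of Wisconsin Press, Madison, 1959, 117–190.

[10] U. Jang, E.K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947 (2026).

[11] K. Mahler, *On some inequalities for polynomials in several variables*, J. London Math. Soc., **37** (1962), 341–344.

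[12] A.S. Nemirovsky, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[14] S. Pollock, *Fast convergence to higher multiplicity zeros*, arXiv:1911.10647 (2019).

[15] J.F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, 1964.

[16] H. Woźniakowski, *Maximal stationary iterative methods for the solution of operator equations*, SIAM J. Numer. Anal., **11** (1974), 934–949.
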